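# New Equations for Eliminators

Claude

*Autonomous unpublished manuscript*

## Deciding Fusion in Martin-Löf Type Theory

**Abstract.** In intensional type theory, a function written with an eliminator gets stuck on variables, and its algebraic laws must be proved and applied by hand. Allais, McBride and Boutillier made seven such laws judgmental for three built-in list operations in a simply typed calculus. We extend their theorem to dependent types and to user-defined operations.

To Martin-Löf type theory with universes and non-indexed inductive types we add two equation schemes and no term former. The fold of the constructors is the identity, and every dependent eliminator of an inductive type fuses with every tree homomorphism. Functor, monoid, monad and fusion laws then hold for the usual definitions. We prove that terms have unique standard forms and that conversion is decidable, by a terminating search.

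## 1. Introduction

A programmer who indexes a type by a list soon has a program rejected because $(xs+\!\!+ys)+\!\!+zs$ is not $xs+\!\!+(ys+\!\!+zs)$. Her functions are defined as in Table 1, so both expressions are stuck on the variable $xs$.

```
xs ++ ys    := fold (ys, λa r. a :: r) xs
map f xs    := fold ([], λa r. f a :: r) xs
xs >>= f    := fold ([], λa r. f a ++ r) xs
filter p xs := fold ([], λa r. if p a then a :: r else r) xs
x + y       := fold (y, suc) x
x · y       := fold (0, λr. y + r) x
```
*Table 1. Ordinary definitions*

Allais, McBride and Boutillier [2] call the missing equation a *ν-rule*: its sides are neutral terms stuck on the same variable, and it holds by induction on that variable. Their main theorem decides a simply typed calculus with primitive map, append and fold, extended by the first group of equations in Table 2. They leave dependent types and user-defined functions open.

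Laurent, Lennon-Bertrand and Maillard [12] have since added primitive maps with the two functor laws to dependent type theory, and mechanized decidability for a fragment with lists. AdapTT [1] derives functorial casts for general inductive types. Neither includes the monoid, monad or eliminator fusion laws.

```
xs ++ [] ≡ xs             (xs ++ ys) ++ zs ≡ xs ++ (ys ++ zs)
map id xs ≡ xs            map f (map g xs) ≡ map (f ∘ g) xs
map f (xs ++ ys)       ≡ map f xs ++ map f ys
fold (b, c) (map f xs) ≡ fold (b, c ∘ f) xs
fold (b, c) (xs ++ ys) ≡ fold (fold (b, c) ys, c) xs

(xs >>= f) >>= g       ≡ xs >>= (λa. f a >>= g)
filter p (map f xs)    ≡ map f (filter (p ∘ f) xs)
(x + y) · z ≡ x · z + y · z        (x · y) · z ≡ x · (y · z)
```
*Table 2. Some equations that become judgmental*

Each function of Table 1 replaces a constructor by a piece of output with holes for the recursive results, and never inspects those results. It is a *tree homomorphism*. All of Table 2 follows from two schemes about such functions, called (ν-id) and (ν-fuse) below.

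**Theorem 1.1.** *Consider Martin-Löf type theory with dependent functions, dependent pairs and unit (all with η), identity types, non-cumulative universes, and the inductive types of Section 2. These may branch infinitely and eliminate into any universe, but are not indexed, nested or mutual. Extend its judgmental equality by (ν-id) and (ν-fuse). Then:*

1. *Every well-typed term has exactly one standard form.*
2. *Conversion is decidable, and so is type checking of fully annotated terms.*
3. *Type formers are injective and pairwise distinct. No neutral term of an inductive type is convertible to a constructor application. Closed natural numbers are convertible to numerals.*

The difficulty is that no primitive marks a function as a homomorphism. It has to be recognized from the methods of a stuck eliminator, up to the equality that we are trying to decide.

We let a model do the recognition by a classical case distinction. The answer may change under renaming, so stuck values store one answer for each renaming. The resulting normalization function is not evidently computable. It is idempotent, however, and we show that an algorithm can recognize its fixed points. The metatheory is classical set theory with Grothendieck universes.

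**Contents.** Sections 2 and 3 define the theory and its standard forms. Section 4 constructs the model, and Section 5 proves Theorem 1.1. Section 6 shows that three further ν-rules would make conversion undecidable.

## 2. Our Setting

We use a typed judgmental equality $\equiv$ on fully annotated terms. Except when discussing algorithms, we take types and terms up to $\equiv$, so that they form the initial model of the rules. Contexts are lists of types.

**Types.** Every type has a level $n\in\mathbb N$. The universe $U_n$ has level $n+1$, and its terms are the types of level $n$; we omit the mutually inverse coding operations. We have $(x:A)\to B$, $(x:A)\times B$ and $1$ with β and η. We also have $\mathsf{Id}_A(a,b)$ with $\mathsf{refl}$ and the based eliminator $\mathsf J$. A compound type has the greatest level of its components.

For a finite list of types $L$, the notation $\gamma:L\Rightarrow C$ means a list of functions $\gamma_j:L_j\to C$. We usually drop $j$, and use the same notation for dependent functions.

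A *signature* $\Sigma$ is a finite list of constructors. Constructor $i$ has a type $S_i$ of *shapes* and a finite list $P_i(s)$ of *arities*, which are types depending on $s:S_i$. The inductive type $\mu\Sigma$ is generated by
$$\mathsf{con}_i(s,t):\mu\Sigma\qquad\text{for } s:S_i,\quad t:P_i(s)\Rightarrow\mu\Sigma .$$
An ordinary recursive argument has arity $1$, and signatures may mention the context. This covers the empty type, sums, natural numbers, lists, binary trees, W-types and free monads on containers.

**Terms.** An *algebra* $D=(M,c)$ over $\Sigma$ has a motive $M(z)$ of any level, for $z:\mu\Sigma$. It also has methods $c_i(s,t,r):M(\mathsf{con}_i(s,t))$, where $r:(p:P_i(s))\Rightarrow M(t\,p)$. It gives $\mathsf{ind}\,D\,z:M(z)$, with
$$\mathsf{ind}\,D\,(\mathsf{con}_i(s,t))\equiv c_i(s,t,\mathsf{ind}\,D\circ t).$$
An algebra is *simple* if its motive is constant and its methods $a_i(s,r)$ ignore $t$. We then write $\mathsf{fold}\,a$. The constructors form a simple algebra $\mathsf{con}$.

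**Templates.** The following are abbreviations. The signature $\Sigma+L$ adds, for each $L_j$, a constructor $\mathsf{hole}_j$ with shape $L_j$ and no arities. *Grafting* $\gamma:L\Rightarrow\mu\Sigma$ into $u:\mu(\Sigma+L)$ gives
$$u[\gamma]=\mathsf{fold}\,(\mathsf{con},\gamma)\,u:\mu\Sigma .$$
A *template* $h:\Theta\to\Sigma$ gives a term $h_i(s):\mu(\Sigma+P_i(s))$ for each constructor $(S_i,P_i)$ of $\Theta$. Its homomorphism is
$$\langle h\rangle=\mathsf{fold}\,\big(s\,r\mapsto h_i(s)[r]\big)_i:\mu\Theta\to\mu\Sigma .$$
An algebra over $\Theta$ is a *producer* if its motive and methods are convertible to those of some $\langle h\rangle$ in the same context.

**Judgmental equality.** Let $D=(M,c)$ be an algebra over $\Sigma$. Given $\gamma:L\Rightarrow\mu\Sigma$ and $\delta:(p:L)\Rightarrow M(\gamma\,p)$, the algebra $D[\gamma,\delta]$ over $\Sigma+L$ has
$$\text{motive } M(u[\gamma]),\qquad\text{methods } c_i(s,t[\gamma],r)\text{ on }\Sigma,\qquad \delta\text{ on the holes}.\tag{1}$$
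Here $t[\gamma]$ is taken pointwise. For $h:\Theta\to\Sigma$, the algebra $h^*D$ over $\Theta$ has
$$\text{motive } M(\langle h\rangle z),\qquad\text{methods }\ \mathsf{ind}\ D[\langle h\rangle\circ t,\,r]\ (h_i(s)).\tag{2}$$
Both are well typed by the computation rules. Our two schemes are
$$\mathsf{fold}\ \mathsf{con}\ z\equiv z,\tag{ν-id}$$
$$\mathsf{ind}\,D\,(\langle h\rangle z)\equiv\mathsf{ind}\,(h^*D)\,z.\tag{ν-fuse}$$
For a simple algebra $a$, the second reads
$$\mathsf{fold}\,a\,(\langle h\rangle z)\equiv\mathsf{fold}\,(h^*a)\,z,\qquad (h^*a)_i(s,r)=\mathsf{fold}\,(a,r)\,(h_i(s)).\tag{3}$$
Note that $\langle h\rangle=\mathsf{fold}\,(h^*\mathsf{con})$.

**Weakening.** A *relabelling* $\iota:\Theta\to\Sigma$ sends each constructor to one with the same shape and arities. We view it as the template $\mathsf{con}_{\iota i}(s,\mathsf{hole})$. By (3) and (ν-id), relabellings act functorially, and we write $\mathsf{wk}$ for the action of an inclusion. We treat constructors as named, give holes fresh names, and omit relabellings that only reorder a signature.

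By (ν-id), grafting $\gamma$ is also a homomorphism. Its template sends $\mathsf{con}_i$ to $\mathsf{con}_i(s,\mathsf{hole})$ and $\mathsf{hole}\,p$ to $\gamma\,p$. In these two cases (2) computes to
$$(\iota^*D)_i(s,t,r)=c_{\iota i}(s,\langle\iota\rangle\circ t,r),\qquad [\gamma]^*D=D[\gamma,\mathsf{ind}\,D\circ\gamma].\tag{4}$$

A template $g$ extends to $g+L:\Theta+L\to\Sigma+L$, which uses $\mathsf{wk}(g_i(s))$ on $\Theta$ and fixes the holes of $L$. By (3),
$$(g+L)^*(a,\delta)\equiv(g^*a,\delta).$$
For $F=\langle g\rangle$ we write $F^+=\langle g+L\rangle$, leaving $L$ implicit. If $F$ is a relabelling, so is $F^+$. If $F$ grafts $\gamma$, then $F^+$ grafts $\mathsf{wk}\circ\gamma$.

**Lemma 2.1.** *For $F=\langle g\rangle$:*

- *(a) $F(\langle h\rangle z)\equiv\langle F^+\circ h\rangle z$.*
- *(b) $F(u[\gamma])\equiv(F^+u)[F\circ\gamma]$.*
- *(c) $F^+(\mathsf{wk}\,u)\equiv\mathsf{wk}(Fu)$, $\ (\mathsf{wk}\,u)[\gamma]\equiv u$, and $u[\delta,\gamma]\equiv u[\mathsf{wk}\circ\delta][\gamma]$.*

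*Proof.* By (3), $(F^+u)[r]\equiv\mathsf{fold}\,(g^*\mathsf{con},r)\,u$. With $u=h_i(s)$, this identifies the methods of $\langle F^+\circ h\rangle$ with those of $h^*g^*\mathsf{con}$, which proves (a). With $r=F\circ\gamma$, its right side is $F(u[\gamma])$ by (4), which proves (b).

For (c), fuse each side by (3). Both sides of the first equation become the fold of $g^*a$, where $a$ consists of the $\Sigma$-constructors of $\mu(\Sigma+L)$. The second becomes (ν-id). The third follows from (4) and the second. ∎

**Example.** Append has the template $[\,]\mapsto ys$, $\ (a::-)\mapsto a::\mathsf{hole}$. Map has $[\,]\mapsto[\,]$, $\ (a::-)\mapsto f\,a::\mathsf{hole}$. The first group of Table 2 therefore consists of instances of (ν-id) and (3).

Bind uses $\mathsf{fold}\,(\mathsf{hole},::)\,(f\,a)$ for cons, and multiplication is similar. Filter uses $\mathsf{if}\ p\,a\ \mathsf{then}\ a::\mathsf{hole}\ \mathsf{else}\ \mathsf{hole}$. These terms are themselves applications of homomorphisms, so (3) shows that grafting into them gives the methods of Table 1. The remaining equations follow by fusing both sides.

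Map on W-types and bind on free monads are also homomorphisms, and obey their laws for the same reason. Motives may be large, so a decoder into $U_n$ fuses with bind, as proposed in [2, §7].

## 3. Standardization Machinery

Neutral forms $n$ and normal forms $v$ are the well-typed trees of the following grammar.
$$\begin{aligned}
n::={}&x\mid n\,v\mid\pi_1n\mid\pi_2n\mid\mathsf J(y\,q.\,v;\ v;\ n)\mid\mathsf{ind}(z.\,v;\ s\,t\,r.\,v_i;\ n)\\
v::={}&\lambda x.v\mid(v,v)\mid\star\mid\mathsf{refl}\mid\mathsf{con}_i(v;\ p.\,v_j)\mid\langle s.\,v_i\rangle n\mid\lceil n\rceil\\
&\mid U_m\mid 1\mid(x:v)\to v\mid(x:v)\times v\mid\mathsf{Id}_v(v,v)\mid\mu(v_i;\ s.\,v_{ij})
\end{aligned}$$
The node $\langle s.v_i\rangle n$ applies the homomorphism whose template is given by the $v_i$. The embedding $\lceil n\rceil$ is allowed only at universes, at identity types, and at types which themselves have a neutral form.

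Each node is annotated with the equivalence classes of all arguments of its typing rule. A form thus determines the term that it *denotes*, and forms can be renamed. The *skeleton* of a form erases the annotations, keeping variables, constructor names and universe levels. The *length* of a neutral form is the number of eliminators around its head variable.

**Definition.** A form is *standard* if none of its $\mathsf{ind}$ nodes has a producer as its algebra.

**Example.** Let $xs$ be a list variable whose element type is also a variable. The standard form of both $xs$ and $xs+\!\!+[\,]$ is
$$\big\langle\,[\,]\mapsto[\,];\ (a::-)\mapsto\lceil a\rceil::\mathsf{hole}\,\star\,\big\rangle\,xs .$$
Replacing $xs$ here by the $\mathsf{ind}$ node for $\mathsf{fold}\ \mathsf{con}\ xs$ gives another normal form of the same term, which is not standard.

## 4. Construction of the Procedure

**Normalization by evaluation** goes back to Berger and Schwichtenberg [5], and its presheaf form to Altenkirch, Hofmann and Streicher [3]. Coquand [6] treats universes with a proof-relevant model. We use the synthetic presentation of that method found in Sterling and Angiuli [15], which keeps track of syntax automatically.

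We take two ideas from [2]. A stuck value stores a suspended operation whose arguments are syntax, and a neutral is reflected by suspending the identity. Sterling and Angiuli's stabilized neutrals deal with neutrals that begin to compute after a substitution. We meet a related problem, and solve it with Godement's construction of discontinuous sections [9].

**Fusion** has a long history in program transformation. Equation (3) is a case of shortcut deforestation [8, 16]. Fegaras, Sheard and Stemple [7, 14] normalize restricted languages of folds, and Launchbury and Sheard [11] recognize fusible producers automatically. Barral and Soloviev [4] obtain functor laws by rewriting. Our task is a complete test for the equality that fusion generates on all terms of a dependent type theory.

### 4.1 Stages and carriers

Form a category with two objects $\Gamma^r$ and $\Gamma^s$ for each context, called its *renaming stage* and *syntactic stage*. Morphisms $\Delta^r\to\Gamma^r$ are renamings, that is, well-typed lists of variables. Morphisms $\Delta^s\to\Gamma^s$ and $\Delta^s\to\Gamma^r$ are substitutions. There are no others.

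We work in presheaves on this category. We use their extensional internal language and their Hofmann–Streicher universes $\mathcal U_0\subset\mathcal U_1\subset\cdots$ (see [10, §2.2]).

Types and terms give presheaves $\mathsf{Ty}$ and $\mathsf{Tm}$ with the same elements at both stages. An internal function on $\mathsf{Tm}\,A$ with values in terms is a term with one more variable, so all syntactic operations are available internally. The family $\mathsf{Var}\,A$ consists of variables at renaming stages and of terms at syntactic stages. By Yoneda, a function on $\mathsf{Var}\,A$ at $\Gamma^r$ is an element at $(\Gamma,x:A)^r$.

A *carrier* over $A$ is a family that equals $\mathsf{Tm}\,A$ at syntactic stages. Restriction along $\Gamma^s\to\Gamma^r$ sends an element $x$ of a carrier to a term $|x|$. It likewise sends a function $f$ between carriers to a syntactic function $|f|$.

A family $Y$ with a map $|\cdot|:Y\to\mathsf{Tm}\,A$ gives two carriers over $A$.

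- $\mathsf{Car}\,Y$ agrees with $Y$ at renaming stages. A function from it to a carrier is a function on $Y$ together with a syntactic function that agrees with it through $|\cdot|$. If $|\cdot|$ is bijective at syntactic stages, then $\mathsf{Car}\,Y\cong Y$ and we identify the two.
- $\mathsf G\,Y$ consists, at $\Gamma^r$, of families $(y_\rho)$ indexed by renamings $\rho:\Delta\to\Gamma$. Here $y_\rho$ is an element of $Y$ at $\Delta^r$, and the only condition is $|y_\rho|=|y_{\mathrm{id}}|\rho$. Renamings act by reindexing, and $|y|=|y_{\mathrm{id}}|$.

Define $\mathsf{unit}:Y\to\mathsf GY$ by $(\mathsf{unit}\,y)_\rho=y\rho$, and $\mathsf{flat}:\mathsf{GG}Y\to\mathsf GY$ by $(\mathsf{flat}\,y)_\rho=(y_\rho)_{\mathrm{id}}$. A map $f$ lying over a syntactic function acts componentwise as $\mathsf Gf$, and commutes with $\mathsf{unit}$.

The reason for using $\mathsf G$ is this: *maps $Y\to Z$ given separately at each renaming stage and preserving $|\cdot|$ induce a natural map $\mathsf GY\to\mathsf GZ$, even if they are not natural themselves.* Indeed, a componentwise operation commutes with reindexing.

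Normal and neutral forms of type $A$ give carriers over $A$. Let $\mathsf{Nf}\,A$ and $\mathsf{Ne}\,A$ be their images under $\mathsf G$. Both lie in $\mathcal U_0$, whatever the level of $A$. The nodes of Section 3 act on them componentwise, using the lifted renaming under a binder.

**Definition (Plain types).** A *plain type* $X$ of level $n$ consists of a type $|X|$ of level $n$, a carrier $X\in\mathcal U_n$ over it, an element $\mathsf{code}\,X:\mathsf{Nf}\,U_n$ denoting it, and maps
$$\uparrow:\mathsf{Ne}\,|X|\to X,\qquad\downarrow:X\to\mathsf{Nf}\,|X|$$
that preserve $|\cdot|$. At a syntactic stage, a plain type is just a type.

### 4.2 Trees

Consider signatures $\Sigma$ whose shapes and arities are carriers. A *suspension* over $\Sigma$ is a tuple $\sigma=(\Theta,e,\ell,h)$ consisting of:

- a syntactic signature $\Theta=(S_i,P_i)_i$ and a neutral $e:\mathsf{Ne}\,(\mu\Theta)$;
- a *label* $\ell$, which is either $\bullet$ or a triple in $\{0,1\}\times\mathbb N\times\sum_A\mathsf{Nf}\,A$;
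- trees $h_i(s):W(\Sigma+\mathsf{Nf}\,P_i(s))$, for $s:\mathsf{Var}\,S_i$.

It denotes $|\sigma|=\langle|h|\rangle|e|$. Labels are never reified, and serve only in the proof of Lemma 4.2. The carriers $W\Sigma$ of *trees*, over $\mu|\Sigma|$, are the least solution of
$$W\Sigma=\mathsf{Car}\Big(\sum_i\sum_{s:S_i}\big(P_i(s)\Rightarrow W\Sigma\big)\ +\ \mathsf G(\mathsf{Susp}\,\Sigma)\Big),$$
where $i$ now ranges over $\Sigma$. We write the two kinds of tree as $\mathsf{con}_i(s,t)$ and $\mathsf{stuck}\,x$.

The solution is obtained by transfinite iteration, starting from the carrier that is empty at renaming stages. The operator preserves inclusions and commutes with change of parameters. From $\Sigma$ it reaches only extensions by carriers $\mathsf{Nf}\,P$. Its branching is therefore bounded by a cardinal in the universe of $\Sigma$, and the iteration stops within that universe.

To define a function on trees, we give clauses for $\mathsf{con}$ and $\mathsf{stuck}$ that agree with a syntactic function. To prove an equation, we check these two cases and the syntactic equation.

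Three kinds of operation $F$ are defined in turn, by the following clauses on constructors.

- *Relabellings:* $F(\mathsf{con}_i(s,t))=\mathsf{con}_{\iota i}(s,F\circ t)$.
- *Grafts:* $(\mathsf{hole}\,p)[\gamma]=\gamma\,p$, and otherwise $\mathsf{con}_i(s,t)[\gamma]=\mathsf{con}_i(s,t[\gamma])$.
- *Templates* $g_i:(s:S_i)\to W(\Sigma'+P_i(s))$: $\ F(\mathsf{con}_i(s,t))=g_i(s)[F\circ t]$. We write this operation as $g\cdot u$.

In each case $F^+$ is the operation of the same kind described in Section 2, and
$$F(\mathsf{stuck}\,x)=\mathsf{stuck}(\mathsf G\bar F\,x),\qquad\bar F(\Theta,e,\ell,h)=(\Theta,e,\ell,F^+\circ h).$$
These clauses agree with the syntactic operations by the computation rule and Lemma 2.1(a).

**Lemma 4.1.** *Relabellings act functorially on trees. Lemma 2.1(b) and (c) hold for trees, for all three kinds of $F$.*

*Proof.* These are the substitution laws of a syntax in which suspensions bind holes. Treat the three kinds in order, by induction on the tree, proving the first equation of (c) before (b). At syntactic stages use Lemma 2.1. On a stuck tree, both sides act on the stored templates. The required equation is the induction hypothesis for the extended operations, once $\mathsf{wk}$ has been moved through $F$ by (c).

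The constructor cases are immediate, with three exceptions. For (b) at a hole filled by $F$, and for the last equation of (c) at a hole filled by $\delta$, use $(\mathsf{wk}\,u)[\gamma]=u$. For (c) with a template, use (b) for $\mathsf{wk}$. For (b) with a template, use
$$(\mathsf{wk}\,u)[F^+\circ t][F\circ\gamma]=u\big[(F^+\circ t)[F\circ\gamma]\big]\tag{5}$$
at $u=g_i(s)$. This equation follows from the laws for grafts. ∎

**Definition (Reify and reflect).** Let $\mathsf{Sig}_n$ consist of the signatures of level $n$ made of plain types. For such a $\Sigma$, we make $W\Sigma$ a plain type with code $\mu(\mathsf{code}\,S_i;\ s.\,\mathsf{code}\,P_i(\uparrow s))$. Reflection is
$$\uparrow e=\mathsf{stuck}(\mathsf{unit}\,\sigma^\circ(e)),\qquad\sigma^\circ(e)=(|\Sigma|,e,\bullet,h^\circ),\qquad h^\circ_i(s)=\mathsf{con}_i(\uparrow s,\mathsf{hole}\circ\downarrow).$$
Reification is defined at once on all extensions of $\Sigma$ by holes with shapes $\mathsf{Nf}\,P$:
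$$\downarrow\mathsf{con}_i(s,t)=\mathsf{con}_i(\downarrow s;\ p.\downarrow t(\uparrow p)),\qquad\downarrow\mathsf{hole}\,v=\mathsf{hole}\,v,$$
$$\downarrow\mathsf{stuck}\,x=\mathsf{flat}\Big(\mathsf G\big((\Theta,e,\ell,h)\mapsto\langle s.\downarrow h_i(s)\rangle e\big)\,x\Big).$$

**Definition (Model).** Semantic types of level $n$ are the elements of
$$\mathsf{Type}_n=\mathsf{Car}(\mathsf{Plain}_n+\mathsf{Sig}_n).$$
A signature $\Sigma$ stands for the plain type $W\Sigma$, and the terms of a semantic type are the elements of its carrier. The former $\mu$ returns the signature of plain types underlying its arguments. All other formers return plain types, with the evident codes, as follows.

- Functions, pairs and unit are those of the internal language. For functions, $\uparrow e=\lambda x.\uparrow(e\,\downarrow x)$ and $\downarrow f=\lambda x.\downarrow f(\uparrow x)$. For pairs, $\uparrow e=(\uparrow\pi_1e,\uparrow\pi_2e)$ and $\downarrow$ is componentwise. For unit, $\downarrow$ returns $\star$.
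- $\mathsf{Id}_X(x,y)$ has carrier $\mathsf{Car}\big((x=y)+\mathsf{Ne}\,\mathsf{Id}(|x|,|y|)\big)$. Reflection is the right injection, and $\downarrow$ returns $\mathsf{refl}$ or $\lceil e\rceil$. On the left summand, $\mathsf J$ returns its method. On the right, it reflects the neutral $\mathsf J$ with reified motive and method.
- $U_n$ has carrier $\mathsf{Type}_n$, and $\downarrow$ is $\mathsf{code}$. It reflects $e$ to the plain type with code $\lceil e\rceil$, carrier $\mathsf{Ne}\,|e|$, identity reflection and reification $\lceil\cdot\rceil$.

### 4.3 The eliminator

A *residual* at a type $A$ records an elimination stuck on a neutral. It is a tuple $R=(\Theta,e,\ell,M',B,b)$, with $\Theta,e,\ell$ as in a suspension. It has a motive $M':\mathsf{Ne}(\mu\Theta)\to\mathsf{Type}$ with $|M'(e)|=A$. For $s:\mathsf{Var}\,S_i$ and $\tau:\mathsf{Nf}\,P_i(s)\Rightarrow\mathsf{Ne}(\mu\Theta)$, it has a semantic type $B_i(s,\tau)$ over $|M'|(\mathsf{con}_i(s,|\tau|))$ and a method
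$$b_i(s,\tau):\big((v:\mathsf{Nf}\,P_i(s))\Rightarrow M'(\tau\,v)\big)\to B_i(s,\tau).$$
It denotes $|R|=\mathsf{ind}\,(|M'|,|b|)\,|e|$. The same term is denoted by the neutral
$$\mathsf{ne}\,R=\mathsf{ind}\big(z.\,\mathsf{code}\,M'(z);\ \ s\,t\,r.\downarrow b_i(s,\lambda v.\,t\,v)(\lambda v.\uparrow(r\,v));\ \ e\big).$$

A suspension $\sigma=(\Theta,e,\ell,h)$ over $\Sigma\in\mathsf{Sig}_n$ has a residual $\mathsf{prod}\,\sigma$ with the same $\Theta,e,\ell$. Its $M'$ and $B$ are constantly $\Sigma$, and $b_i(s,\tau)(r)=h_i(s)[r]$. Thus $|\mathsf{prod}\,\sigma|=|\sigma|$.

**Lemma 4.2.** *At every renaming stage, $\mathsf{prod}$ is injective.*

*Proof.* Suppose that $(\Theta,e,\ell,h)$ and $(\Theta,e,\ell,h')$ have the same residual at $\Gamma^r$. Fix $i$ and pass to $(\Gamma,s:S_i)^r$. For $k\in\{0,1\}$ put
$$\gamma^k_j(v)=\mathsf{stuck}\big(\mathsf{unit}(\Theta,e,(k,j,v),h)\big).$$
Taking $\tau$ constantly $e$ gives $h_i(s)[\gamma^k]=h'_i(s)[\gamma^k]$ for both $k$.

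We show that $w[\gamma^k]=w'[\gamma^k]$ for both $k$ implies $w=w'$. The proof is by induction on $w$, at all later renaming stages and with any further holes. Further holes weaken $\gamma^k$ without changing its outer label.

Suppose that one tree is a filled hole $\mathsf{hole}_j\,v$. Its two grafts are stuck, with labels $(0,j,v)$ and $(1,j,v)$ at the identity renaming. Grafting preserves every other constructor, and it preserves the labels of a stuck tree. So the other tree is also $\mathsf{hole}_j\,v$.

Otherwise both trees are stuck, or both have the same constructor and shape. If they are stuck, then at each renaming their suspensions have the same signature, neutral and label. Their templates agree by induction.

If they have subtrees $t,t'$, induction gives $t\,p=t'\,p$ at every renaming stage. Taking for $p$ the reflection of a fresh variable gives $|t|=|t'|$. Hence $t$ and $t'$ also agree at syntactic stages. ∎

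For a semantic type $T$, define $\mathsf{close}_T:\mathsf G(\mathsf{Res}\,|T|)\to T$ as follows. If $T$ is in the summand $\mathsf{Plain}$, then $\mathsf{close}_T\,y=\uparrow\mathsf{flat}(\mathsf G\,\mathsf{ne}\ y)$. If $T$ is a signature, then $\mathsf{close}_T\,y=\mathsf{stuck}\,x$, where
$$x_\rho=\begin{cases}\sigma&\text{if }y_\rho=\mathsf{prod}\,\sigma\text{ for a suspension }\sigma\text{ over }T\rho,\\ \sigma^\circ(\mathsf{ne}\,y_\rho)&\text{if there is no such }\sigma.\end{cases}\tag{6}$$
This is well defined by Lemma 4.2. It preserves $|\cdot|$, and it is natural because it is componentwise.

Semantic algebras $D=(M,c)$, over any signature of carriers, have motives in $\mathsf{Type}$. We define $D[\gamma,\delta]$ by (1). The eliminator is defined by recursion on trees, for all $D$ at once:
$$\mathsf{ind}\,D\,(\mathsf{con}_i(s,t))=c_i(s,t,\mathsf{ind}\,D\circ t),\qquad\mathsf{ind}\,D\,(\mathsf{stuck}\,x)=\mathsf{close}_{M(\mathsf{stuck}\,x)}(\mathsf G\,\mathsf{res}_D\ x).$$
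The residual $\mathsf{res}_D(\Theta,e,\ell,h)$ keeps $\Theta,e,\ell$. Writing $K(z)=\mathsf{stuck}(\mathsf{unit}(\Theta,z,\bullet,h))$, its other components are
$$M'=M\circ K,\qquad B_i(s,\tau)=M\big(h_i(s)[K\circ\tau]\big),\qquad b_i(s,\tau)(r)=\mathsf{ind}\ D[K\circ\tau,r]\ (h_i(s)).$$
The recursive calls are on the subtrees $h_i(s)$. The residual denotes $\mathsf{ind}\,(|h|^*|D|)\,|e|$, which equals $\mathsf{ind}\,|D|\,(\langle|h|\rangle|e|)$ by (ν-fuse). So the second clause is well typed and agrees with the syntactic eliminator.

## 5. Correctness

We first check that the model validates the two schemes. We then identify the fixed points of normalization, and finally show how to compute them.

### 5.1 Soundness and completeness

**Lemma 5.1.** *Let $\Sigma\in\mathsf{Sig}_n$ and $\delta:L\Rightarrow W\Sigma$. With constant motive $\Sigma$, we have $\mathsf{fold}\,(\mathsf{con},\delta)\,u=u[\delta]$ for every tree $u$. In particular, $\mathsf{fold}\ \mathsf{con}\ u=u$.*

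*Proof.* Use induction on $u$, for all $L$ and $\delta$. The syntactic and constructor cases are immediate. The residual of a suspension $(\Theta,e,\ell,h)$ has $M'$ and $B$ constantly $\Sigma$. By induction and Lemma 4.1, its methods are
$$b_i(s,\tau)(r)=\mathsf{fold}\,(\mathsf{con},\delta,r)\,(h_i(s))=h_i(s)[\mathsf{wk}\circ\delta][r].$$
It is therefore $\mathsf{prod}(\Theta,e,\ell,h[\mathsf{wk}\circ\delta])$. The first case of (6) applies at every renaming, and gives the stuck clause of grafting. ∎

For an operation $F$ on trees, let $F^*D$ have motive $M\circ F$. Its methods are given by (4) for relabellings and grafts, and by (2) for templates.

**Lemma 5.2.** $\ \mathsf{ind}\,D\,(F\,u)=\mathsf{ind}\,(F^*D)\,u$.

*Proof.* We treat relabellings, grafts and templates in that order, each by induction on $u$ for all $F$ and $D$. At syntactic stages the statement is (ν-fuse).

*Constructors.* For relabellings and grafts, unfold both sides and use the induction hypothesis. For a template $g$, the result for grafts gives
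$$\mathsf{ind}\,D\,(g_i(s)[F\circ t])=\mathsf{ind}\ D[F\circ t,\ \mathsf{ind}\,D\circ F\circ t]\ (g_i(s)).$$
By induction this is $(F^*D)_i(s,t,\mathsf{ind}(F^*D)\circ t)$, as required.

*Extending an algebra.* For stuck trees we need the identity
$$(F^+)^*\big(D[F\circ\gamma,r]\big)=(F^*D)[\gamma,r].\tag{7}$$
The motives agree by Lemma 4.1, and on the new holes both methods are $r$. On a constructor that $F$ keeps or relabels, the methods agree by Lemma 4.1 again. Two cases remain.

If $F$ grafts $\delta$, the methods at one of its holes are $\mathsf{ind}\ D[F\circ\gamma,r]\ (\mathsf{wk}(\delta\,q))$ and $\mathsf{ind}\,D\,(\delta\,q)$. They agree by the result for relabellings, since $\mathsf{wk}^*(D[F\circ\gamma,r])=D$.

If $F$ is a template $g$, the methods at $(s,t,r')$ are
$$\mathsf{ind}\ D[F\circ\gamma,r][F^+\circ t,r']\ (\mathsf{wk}\,g_i(s))\qquad\text{and}\qquad\mathsf{ind}\ D[F\circ t[\gamma],r']\ (g_i(s)).$$
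By (5) and Lemma 4.1, $\mathsf{wk}^*$ takes the first algebra to the second. The result for relabellings applies again, which proves (7).

*Stuck trees.* Both sides apply $\mathsf{close}$ at the type $M(F(\mathsf{stuck}\,x))$. It suffices to prove $\mathsf{res}_D(\bar F\sigma)=\mathsf{res}_{F^*D}(\sigma)$ for each component $\sigma$ of $x$. If $K$ is the function associated with $\sigma$, then $F\circ K$ is the one associated with $\bar F\sigma$. Hence the components $M'$ agree, and the components $B$ agree by Lemma 4.1. With $\gamma=K\circ\tau$, the induction hypothesis and (7) give
$$\mathsf{ind}\ D[F\circ\gamma,r]\ (F^+h_i(s))=\mathsf{ind}\ (F^*D)[\gamma,r]\ (h_i(s)).$$
So the methods agree too. ∎

**Theorem 5.3 (Evaluation).** *The semantic types and terms satisfy all the rules of the theory.*

*Proof.* The β, η and computation rules hold by construction. Lemma 5.1 gives (ν-id), and shows that the abbreviation $u[\gamma]$ is interpreted by grafting. It follows that $\langle g\rangle$ is interpreted by $\mathsf{fold}\,(g^*\mathsf{con})$. Lemmas 5.2 and 5.1 give
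$$\mathsf{fold}\,(g^*\mathsf{con})\,u=\mathsf{fold}\ \mathsf{con}\ (g\cdot u)=g\cdot u.$$
So (ν-fuse) is Lemma 5.2 for templates. ∎

We thus have a model whose contexts are presheaves and whose types are maps into $\mathsf{Type}_n$. Initiality interprets the syntax in it. At syntactic stages every operation is the syntactic one, so environments there are substitutions and evaluation applies them.

Reflecting the variables of $\Gamma$ in turn gives an environment at $\Gamma^r$ over the identity substitution. Write $[\![a]\!]$ for the value of $a$ in it, and put
$$\mathsf{norm}\,a=(\downarrow[\![a]\!])_{\mathrm{id}}.$$

**Corollary 5.4.** *The form $\mathsf{norm}\,a$ denotes $a$. Moreover, $a\equiv b$ if and only if $\mathsf{norm}\,a=\mathsf{norm}\,b$.*

*Proof.* We have $|[\![a]\!]|=a$, reification preserves $|\cdot|$, and evaluation is defined on equivalence classes. ∎

### 5.2 Standard forms

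We apply $[\![\cdot]\!]$ and $\mathsf{norm}$ to a form through the term that it denotes. By the definition of $\downarrow$, $\mathsf{norm}$ commutes with all introduction forms and type formers.

Call a neutral form *fused* if it is an $\mathsf{ind}$ node whose evaluation takes the first case of (6) at the identity renaming. Call it *direct* otherwise.

**Lemma 5.5.** *To each neutral form $n$ one can assign $e\in\mathsf{Ne}$, with $\hat n=e_{\mathrm{id}}$ no longer than $n$, so that:*

1. *If the semantic type of $n$ is in $\mathsf{Plain}$, then $n$ is direct and $[\![n]\!]=\uparrow e$.*
2. *If it is a signature, then $[\![n]\!]=\mathsf{stuck}\,x$ and $e$ is the neutral of $x_{\mathrm{id}}$. If $n$ is direct, then $x_{\mathrm{id}}=\sigma^\circ(e)$.*
3. *If $n$ is fused, then $\hat n$ is strictly shorter than $n$.*

*Proof.* Use induction on the length. A variable evaluates to its reflection.

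An application, projection or $\mathsf J$ eliminates a form $m$ whose type is in $\mathsf{Plain}$. Its value is therefore a reflection. The form $\hat n$ is the same eliminator, with normalized arguments, applied to $\hat m$.

Let $n$ be an $\mathsf{ind}$ node on $m$ with algebra $D$. Write $[\![m]\!]=\mathsf{stuck}\,x$ and $R=\mathsf{res}_{[\![D]\!]}(x_{\mathrm{id}})$. If $n$ is fused, then $\hat n=\hat m$, since $\mathsf{res}$ and $\mathsf{prod}$ keep the neutral. Otherwise $\hat n=(\mathsf{ne}\,R)_{\mathrm{id}}$, which is an $\mathsf{ind}$ node on $\hat m$. ∎

**Lemma 5.6.** *Let $m$ be a direct neutral form of type $\mu\Theta$.*

1. *An $\mathsf{ind}$ node $n$ on $m$ is fused if and only if its algebra $(M,c)$ is a producer. If $n$ is direct, then $\hat n=\mathsf{ind}(\mathsf{norm}\,M;\ \mathsf{norm}\,c_i;\ \hat m)$.*
2. *For every template $g$ from $\Theta$, $\ \mathsf{norm}(\langle g\rangle m)=\langle s.\,\mathsf{norm}\,g_i(s)\rangle\hat m$.*

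*Proof.* For the suspension $\sigma^\circ(e)$, the function $K$ is $\uparrow$. The residual $R$ therefore has
$$M'=[\![M]\!]\circ\uparrow,\qquad b_i(s,\tau)(r)=[\![c_i]\!](\uparrow s,\ \uparrow\circ\tau\circ\downarrow,\ r\circ\downarrow).$$
In $\mathsf{ne}\,R$, the three arguments of $[\![c_i]\!]$ are exactly the reflections of the variables $s,t,r$. This gives the formula for $\hat n$.

The syntactic algebra of $R$ is $(M,c)$. If $R=\mathsf{prod}\,\sigma$, taking syntactic parts shows that $(M,c)$ is a producer.

Conversely, let $(M,c)$ be the algebra of $\langle g\rangle$. Its semantic motive is a constant signature, and $b_i(s,\tau)(r)=[\![g_i]\!](\uparrow s)[r\circ\downarrow]$ by Lemma 5.1. Let $\tilde g_i(s)$ be $[\![g_i]\!](\uparrow s)$ with each template hole $\mathsf{hole}\,p$ replaced by $\mathsf{hole}(\downarrow p)$. Then $R=\mathsf{prod}(\Theta,e,\bullet,\tilde g)$ by Lemma 4.1, so $n$ is fused.

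Finally, induction on the tree shows that this replacement of holes does not change its reification. This proves the second claim. ∎

**Theorem 5.7.** *A normal form $v$ is standard if and only if $\mathsf{norm}\,v=v$. Consequently, $\mathsf{norm}\,a$ is the unique standard form of $a$.*

*Proof.* We prove simultaneously that a neutral form $n$ is standard if and only if $\hat n=n$. Note that $\hat n=n$ forces $n$ to be direct. We use induction on forms.

Variables, applications, projections and $\mathsf J$ follow from the description of $\hat n$ in Lemma 5.5. Introduction forms and type formers follow because $\mathsf{norm}$ commutes with them.

For $\lceil n\rceil$ we have $\mathsf{norm}\lceil n\rceil=\lceil\hat n\rceil$. At a type with a neutral form, this uses Lemma 5.5 to see that the semantic type is a reflection.

Let $n$ be an $\mathsf{ind}$ node on $m$. If $n$ is standard, then $\hat m=m$ by induction, and Lemma 5.6 with the induction hypothesis gives $\hat n=n$. Conversely, if $\hat n=n$, then $n$ is direct and $\hat m=m$. So $m$ is direct. By Lemma 5.6, the algebra is not a producer and its motive and methods are fixed by $\mathsf{norm}$. Hence $n$ is standard.

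Let $v=\langle s.v_i\rangle m$. The action of a template keeps the neutral of a suspension, so $\mathsf{norm}\,v=\langle\ldots\rangle\hat m$. If $\hat m\ne m$, then $v$ is neither fixed nor standard. If $\hat m=m$, apply Lemma 5.6(2) and the induction hypothesis.

Finally, $\mathsf{norm}\,a$ is a fixed point by Corollary 5.4, so it is standard. Any standard form $v$ of $a$ satisfies $v=\mathsf{norm}\,v=\mathsf{norm}\,a$. ∎

**Corollary 5.8.** *Part 3 of Theorem 1.1 holds, and a type with a neutral form is not convertible to any application of a type former. In a given context, normal forms with the same type and skeleton are equal, and so are neutral forms with the same skeleton.*

*Proof.* The standard form of a compound type displays its former and records its components as annotations. A type with a neutral form normalizes to some $\lceil\hat n\rceil$. This gives injectivity and distinctness.

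Normalizing the arguments of a neutral term gives it a neutral form. At an inductive type its value is then stuck, so its standard form is not a constructor.

In a context of variables of type $1$, the only neutral forms are those variables. Induction on normal forms then shows that closed natural numbers are numerals.

The last claim follows by simultaneous induction on skeletons. By injectivity, the type of a normal form determines the annotations of its introduction node, once the preceding children are known. For an elimination or a node $\langle\ldots\rangle n$, the neutral child determines its own type, and hence the types of the other children in order. ∎

### 5.3 Decidability

Derivable judgments are recursively enumerable. So are the normal forms of a given term, with annotations given by representatives. It remains to decide which of them is standard.

A *path* is a term built from a variable by projections and applications to variables.

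**Lemma 5.9.** *For a path $\pi$, the skeleton of $\mathsf{norm}\,\pi$ is computable, has no $\mathsf{ind}$ node, and commutes with renaming.*

*Proof.* Search for any normal form of the type of $\pi$. By Corollary 5.8, it reveals the outer former and its components. Let $\hat\pi$ be $\pi$ with each argument $y$ replaced by $\mathsf{norm}\,y$. At function, pair, unit and inductive types, $\mathsf{norm}\,\pi$ is respectively
$$\lambda y.\,\mathsf{norm}(\pi\,y),\quad(\mathsf{norm}(\pi_1\pi),\mathsf{norm}(\pi_2\pi)),\quad\star,\quad\big\langle s.\,\mathsf{con}_i(\mathsf{norm}\,s;\ p.\,\mathsf{hole}(\mathsf{norm}\,p))\big\rangle\hat\pi .$$
At other types it is $\lceil\hat\pi\rceil$.

Read these equations as a recursive program. Each call computes a proper subtree of the finite tree $\mathsf{norm}\,\pi$, so the program terminates. It creates no $\mathsf{ind}$ node, and it takes the same branches after a renaming. ∎

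Let $H^\circ$ be the skeleton of the template displayed above, for a signature $\Sigma$. It is closed, computable from $\Sigma$, and unchanged when $\Sigma$ is renamed. It is also the skeleton of a standard form of each inclusion $\Sigma\to\Sigma+L$.

Let $r:P\Rightarrow\mu\Sigma$ be variables. We imitate grafting on skeletons by
$$\begin{aligned}
(\mathsf{hole}_j\,v)\{r\}&=\langle H^\circ\rangle(r_j\,v)&&\text{for the holes of }P,\\
\mathsf{con}_i(v;\ p.H_j)\{r\}&=\mathsf{con}_i(v;\ p.H_j\{r\})&&\text{for all other constructors},\\
(\langle s.H_i\rangle n)\{r\}&=\langle s.H_i\{r\}\rangle n .
\end{aligned}$$
Every free variable of $H$ is free in $H\{r\}$.

**Lemma 5.10.**

1. *If $u:\mu(\Sigma+L+P)$ has a standard form with skeleton $H$, then $u[\mathsf{wk}\circ r]$ has one with skeleton $H\{r\}$.*
2. *If $a:\mu(\Sigma+L)$ has a normal form with skeleton $H\{r\}$, then $a\equiv u[\mathsf{wk}\circ r]$ for some $u$ that has a normal form with skeleton $H$.*

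*Proof.* Both parts are inductions on $H$, for all $L$. Constructors use the computation rule, and homomorphism nodes use Lemma 2.1(a).

At a hole of $P$, we have $(\mathsf{hole}_j\,p)[\mathsf{wk}\circ r]\equiv\mathsf{wk}(r_j\,p)$. Given a form of $p$ with skeleton $v$, this term has a form with skeleton $\langle H^\circ\rangle(r_j\,v)$. Conversely, in any form with this skeleton, the neutral has type $\mu\Sigma$ and the template is the inclusion, by Corollary 5.8.

No $\mathsf{ind}$ node is created or changed, so standardness is preserved. ∎

**Definition.** A node $\mathsf{ind}(z.v;\ s\,t\,r.v_i;\ n)$ *passes the test* if both conditions below hold.

- The motive $v$ is a $\mu$ node whose skeleton does not mention $z$. Let $\mu\Sigma$ be the type that it denotes at $z:=n$.
- Each $v_i$ has skeleton $H_i\{r\}$, computed for $\Sigma$, where $H_i$ mentions neither $t$ nor $r$.

The test is decidable. The candidates for $H_i$ arise by replacing subtrees of the given skeleton by holes, so there are finitely many. By Lemma 5.9, renaming the context does not change the outcome.

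**Lemma 5.11.** *Suppose that $v$, the $v_i$ and all their renamings are standard. Then the node passes the test if and only if its algebra $D=(M,c)$ is a producer.*

*Proof.* Let $D$ be the algebra of $\langle h\rangle$. Then $v$ is a $\mu$ node. Its two renamings into $\Gamma,z,z'$ are standard forms of the same type, so they are equal. Hence its skeleton does not mention $z$.

Now work in $\Gamma,s,t,r,t',r'$, and let $H$ be the skeleton of $\mathsf{norm}\,h_i(s)$ there. By Lemma 5.10(1) and uniqueness, the two renamings of $v_i$ have skeletons $H\{r\}$ and $H\{r'\}$. The first does not mention $t',r'$, and the second does not mention $t,r$. So $H$ mentions none of them, and the node passes.

Conversely, suppose that the node passes. The two renamings of $v$ have the same skeleton, so $M(z)\equiv M(z')$ by Corollary 5.8. Substituting $n$ for $z'$ gives $M(z)\equiv\mu\Sigma$.

By Lemma 5.10(2), $c_i(s,t,r)\equiv u(s,t,r)[r]$, where $u$ has a form with skeleton $H_i$. The same argument gives $u(s,t,r)\equiv u(s,t',r')$. Substitute for $t'$ the constant functions with value $n$, and for $r'$ those with value $\mathsf{ind}\,D\,n$. This shows that $u(s,t,r)$ is convertible to a term $h_i(s)$ in $\Gamma,s$. Hence $D$ is a producer. ∎

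**Theorem 5.12.** *Standardness is preserved by renaming. A form is standard if and only if none of its nodes passes the test.*

*Proof.* We prove both claims by induction on the size of the form. Only an $\mathsf{ind}$ node with standard children needs attention. By induction, all renamings of the children are standard. Lemma 5.11 therefore applies to the node and to each of its renamings, and the test has the same outcome on all of them. ∎

**Corollary 5.13.** *Conversion and type checking of fully annotated terms are decidable.*

*Proof.* Given $a,b:A$, enumerate the normal forms of each until Theorem 5.12 certifies one as standard. Both searches stop by Theorem 5.7. By that theorem and Corollary 5.8, $a\equiv b$ exactly when the two skeletons coincide.

A fully annotated term determines the premises of its last typing rule other than conversion. Check them recursively, and use the conversion test to compare the resulting well-formed types. ∎

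This completes the proof of Theorem 1.1.

## 6. Limits to Further ν-Rules

One might hope to admit every ν-rule at once. Okada and Scott [13] proved that full uniqueness of iteration is undecidable. Equations between neutral terms are already enough for undecidability.

**Proposition 6.1.** *There are three equations between neutral terms stuck on a variable $x:\mathbb N$, each proved by induction on $x$ and computation, with the following property. Every congruence that extends $\equiv$, contains them, is closed under substitution and distinguishes $0$ from $1$ is undecidable.*

*Proof.* Code the configurations of a universal machine by numbers, with $0$ for acceptance and $1$ for rejection. Let $\mathsf{next}$ be its primitive recursive transition function, fixing $0$ and $1$. Let $\mathsf{out}\,q$ be $1$ if $q=1$ and $0$ otherwise. Put
$$\mathsf{run}\,x=\mathsf{fold}\,(\mathsf{out},\ \lambda f.\,f\circ\mathsf{next})\,x,\qquad Z\,x=\mathsf{fold}\,(0,\ \lambda r.r)\,x .$$
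With $\mathsf{case}$ defined from $\mathsf{ind}$, the equations are
$$\begin{aligned}
\mathsf{run}\,x\,q&\equiv\mathsf{case}\ x\ \mathsf{of}\ 0\mapsto\mathsf{out}\,q\mid\mathsf{suc}\,y\mapsto\mathsf{run}\,y\,(\mathsf{next}\,q),\\
Z\,x&\equiv\mathsf{case}\ x\ \mathsf{of}\ 0\mapsto0\mid\mathsf{suc}\,y\mapsto Z\,y,\\
\mathsf{run}\,x\,0&\equiv Z\,x .
\end{aligned}$$
In each, the zero case holds by computation. The successor case computes to an identity or to the induction hypothesis.

If a numeral $q$ leads to acceptance, induction on the length of the run gives $\mathsf{run}\,x\,q\equiv Z\,x$. If it leads to rejection in $N$ steps, this equation would give $1\equiv0$ at $x:=N$. A decision procedure would thus separate accepting from rejecting configurations, and these sets are recursively inseparable. ∎

**Remark.** Such congruences exist. The three equations hold in the set model. So do our two schemes, by the proofs of Lemmas 5.1 and 5.2 without their stuck cases.

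## 7. Discussion

The laws of [2] survive the move to dependent types, and they need no built-in operations. Any eliminator whose algebra is convertible to that of a homomorphism acquires them without a declaration.

Several cases remain outside the theorem. We do not treat indexed families, so the functorial map on identity types of [12] is not included. Nor do we treat functions that change an accumulator during recursion, such as efficient list reversal.

The proof has not been mechanized, and the procedure of Corollary 5.13 enumerates derivations. The test of Section 5.3 suggests a practical evaluator, which would reify the methods of a stuck eliminator and evaluate any template found in them. We have not proved that this evaluator terminates.
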